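\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\Tw}{\textsc{twixt}}
\newcommand{\PP}{\textsc{twixtpp}}
\newcommand{\Hex}{\textsc{hex}}
\newcommand{\np}{\textsc{np}}
\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\Mate}{\textsc{mate}}

\title{Mate-in-$k$ in TwixT is $\Sigma^p_{2k-1}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the connection game \Tw{}, a player places one peg per turn and may also remove and add any number of their own links.
The known proof that \Tw{} is \pspace-complete does not need links to be rearranged, and it applies equally to the pencil and paper version, where links of one color may cross.

We determine what rearranging links adds to the game.
On $n\times n$ boards, for every fixed $k\ge1$, deciding whether the player to move can force a win in $k$ moves is $\Sigma^p_{2k-1}$-complete.
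If the defender moves first, the problem is $\Pi^p_{2k}$-complete.
Hardness holds with only $2k-1$, respectively $2k$, empty holes on the board, so each hole is worth one block of quantifiers.
In the pencil and paper version, all these problems are solvable in polynomial time.
\end{abstract}

\section{Introduction}
\Hex{} and \Tw{} are two classical games in which each player tries to join two opposite sides of a board~\cite{Browne}.
A turn of \Hex{} changes a single cell for good.
A turn of \Tw{} adds a single peg, but the connections are made of links, and a player may take their links off the board and lay them differently.
The rule exists because a link obstructs even its owner.

Puzzles and depth-limited game programs both ask whether a win can be forced within a small number $k$ of moves.
In most board games there are polynomially many legal moves, so this \emph{mate-in-$k$} problem is polynomial for every fixed $k$.
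When there are exponentially many, the obvious upper bound lies in the polynomial hierarchy.
Recall that $\Sigma^p_h$ consists of the problems defined by $h$ alternating blocks of quantifiers, starting with an existential one, in front of a polynomial time predicate, and that $\Pi^p_h$ consists of their complements~\cite{Stockmeyer,Wrathall}.

Reisch proved that \Hex{} is \pspace-complete~\cite{Reisch}.
Bonnet, Jamain, and Saffidine deduced the same for \Tw{} by simulating \Hex{} cell by cell~\cite{BJS14}.
They observed that their reduction does not rely on removing links, and thus also covers the pencil and paper version \PP{}.
They later showed that mate-in-$k$ in \Hex{} is fixed-parameter tractable~\cite{BJS16}; on arbitrary graphs it is W[1]-complete~\cite{BGLRS}.
For short games of \Tw{}, the only lower bound we know is due to Mazzoni and Watkins: deciding whether a set of pegs can be linked into a winning chain is \np-complete~\cite{MW}.
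This is essentially the case $k=1$.
Mate-in-1 is also \np-complete in \textsc{phutball}~\cite{DDE}, and in \textsc{push fight} when the number of moves per turn is part of the input~\cite{BDR}.

Many \np-complete problems give rise to selection games that are complete for higher levels of the hierarchy~\cite{GJOW}.
In those games, the rules say which choices belong to which turn, and a choice is final.
Neither is true in \Tw{}, where any link can be laid early or taken back later.
In fact, a turn spent only on links either wins at once or achieves nothing (see Proposition~\ref{prop:optional}).
One might therefore expect the difficulty of short games to stay close to \np{}.

We show that it climbs the whole hierarchy.
For every $h\ge1$, endgames of \Tw{} with $h$ empty holes are complete for the $h$th level (Theorem~\ref{thm:main}).
For instance, mate-in-2 is $\Sigma^p_3$-complete.
We are not aware of another traditional or commercial board game for which such a result has been proved.
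The corresponding problems for \PP{} are polynomial, so the two versions, though both \pspace-complete, behave very differently on short games.

\section{TwixT}
We use the rules considered in~\cite{BJS14}; see also~\cite{Moesker}.
The board is an $n\times n$ grid of holes without its corners.
The top and bottom rows are reserved for White, and the left and right columns for Black.
Two holes are \emph{neighbors} if they are a knight's move apart.
A \emph{potential link} is a segment between two neighboring pegs of the same color.
In one \emph{turn}, a player puts a peg in an empty hole, then removes any of their links and lays any of their potential links, provided that no two links on the board cross.
White wins with a chain of links from the top row to the bottom row, and Black with a chain between the side columns.
The game is drawn if the player to move has no hole available.
We refer to White as she and to Black as he.

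For $h\ge1$, the problem $\Mate(h)$ asks whether White can force a win within $h$ turns, counting those of both players.
White is to move if $h$ is odd, and Black is to move if $h$ is even.
Thus mate-in-$k$ is $\Mate(2k-1)$.
A turn has a description of polynomial size, and legality and victory can be tested in polynomial time.
Hence $\Mate(h)$ is in $\Sigma^p_h$ for odd $h$ and in $\Pi^p_h$ for even $h$.

All our gadgets can be checked by hand with the next two lemmas.
We write $(a,b)(c,d)$ for the segment between two holes, and measure distances in the maximum norm.

\begin{lemma}\label{lem:nine}
Exactly nine knight's moves cross $(0,0)(2,1)$.
They are listed in the first column of Table~\ref{tab:cross}.
\end{lemma}
\begin{proof}
The lattice lines of a primitive direction $d$ cut the segment into $|\det(d,(2,1))|$ equal parts.
The directions $(1,2)$, $(2,-1)$, and $(1,-2)$ therefore give $2$, $3$, and $4$ crossings.
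The nine listed moves all cross the segment.
\qed
\end{proof}

\begin{lemma}\label{lem:common}
Up to the symmetries of the grid, the holes $d\ne(0,0)$ that share a neighbor with $(0,0)$, and the shared neighbors, are as follows.
\[
\begin{array}{c|c|c|c|c|c}
(2,0)&(4,0)&(1,1)&(1,3)&(3,3)&(4,2)\\\hline
(1,\pm2)&(2,\pm1)&(2,-1),(-1,2)&(2,1),(-1,2)&(2,1),(1,2)&(2,1)
\end{array}
\]
In particular, two holes share no neighbor if they are at distance more than $4$, or if they differ by $(\pm2,\pm2)$ or $(\pm4,\pm4)$.
\end{lemma}
\begin{proof}
Add each of the eight knight's moves to $(2,1)$.
\qed
\end{proof}

\subsection{Quantified Boolean formulas.}
We reduce from the evaluation of formulas
\begin{equation}\label{eq:qbf}
\Phi=\exists X_1\,\forall Y_1\cdots\exists X_{k-1}\,\forall Y_{k-1}\,\exists X_k\ \varphi,
\end{equation}
where the $X_t$ and $Y_t$ are disjoint sets of variables and $\varphi$ is in conjunctive normal form.
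For fixed $k$, this problem is $\Sigma^p_{2k-1}$-complete.
For $k\ge2$ and $X_1=\emptyset$, it is $\Pi^p_{2k-2}$-complete~\cite{Stockmeyer,Wrathall}.

In the reduction, the links carry the truth values and the new pegs only mark the passing of time.
White's final chain checks the formula by making a series of choices between parallel routes, where incompatible routes cross.
That idea comes from the \np-hardness proofs in~\cite{MW,DDE}.
The new ingredients are a gadget in which the players contest a bit with links alone, and a system of threats that makes them settle each bit at the right turn.

\subsection{Routing gadgets.}
A hole $(x,y)$ is \emph{even} or \emph{odd} according to the parity of $x+y$.
The \emph{background} has a Black peg in every even hole and a White peg in every odd hole.
A \emph{star} is a peg that departs from this pattern, that is, a White peg in an even hole or a Black peg in an odd hole.
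A knight's move changes parity, so every potential link has exactly one star as an endpoint.
Along a chain, stars and background pegs alternate.
Two White stars are \emph{adjacent} if they share a neighbor that holds a White peg.

A \emph{tile} is a translate of $[-12,12]^2$ by a vector of $24\mathbb Z^2$, and its \emph{ports} are the midpoints of its sides.
A gadget occupies one tile and is described by its stars; it may be rotated by right angles.
In every gadget, the White stars are ports or lie in $[-8,8]^2$, and the Black stars lie in $[-5,5]^2$.
Consequently, adjacent White stars always belong to a common tile, and Black's potential links do not leave their tile.

Each gadget comes with \emph{tracks}.
A track is a chain of potential White links between two ports that does not cross itself and otherwise stays in the interior of the tile.
The three gadgets of this subsection have no Black star, so Black can never lay a link in them.

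\paragraph{The wire gadget.}
Choose two or three ports.
Put White stars at all points of $4\mathbb Z^2$ on the segments from the center to these ports.
Any two of the chosen ports are joined by a track through the center: go from $(4i,0)$ to $(4i+4,0)$ through $(4i+2,1)$, and from $(0,4i)$ to $(0,4i+4)$ through $(1,4i+2)$.
This provides straight wires, bends, and branchings.

\paragraph{The gate gadget.}
A gate is a straight wire whose center is left empty.
If White plays there, it becomes a wire.
Otherwise no star of one half is adjacent to a star of the other half.
A Black peg in the center is just a background peg.

\paragraph{The conflict gadget.}
Its White stars form two sets,
\[
H=\{(4i,0):|i|\le3\},\qquad V=\{(0,\pm12),(0,\pm8),(1,\pm5),(2,\pm2)\}.
\]
The horizontal track is that of a straight wire.
The vertical track consists of the chain $(3,0)$, $(2,2)$, $(3,4)$, $(1,5)$, $(2,7)$, $(0,8)$, $(1,10)$, $(0,12)$ and its mirror image in the horizontal axis.

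\begin{lemma}\label{lem:conflict}
No star of $H$ is adjacent to a star of $V$.
White's links cannot traverse the gadget both horizontally and vertically at the same time.
\end{lemma}
\begin{proof}
The only pairs in $H\times V$ at distance at most $4$ differ by $(\pm2,\pm2)$, so the first claim follows from Lemma~\ref{lem:common}.
A horizontal traversal must go from $(0,0)$ to $(4,0)$ through $(2,1)$ or $(2,-1)$.
A vertical one must go from $(2,-2)$ to $(2,2)$ through $(1,0)$ or $(3,0)$.
These four routes are symmetric about the lines $y=0$ and $x=2$, so we may assume that $(2,1)$ and $(1,0)$ are used.
But $(0,0)(2,1)$ crosses $(1,0)(2,2)$.
\qed
\end{proof}

\subsection{The stand-off gadget.}
This gadget has an entrance at its West port, and exits $1$, $2$, and $3$ at its North, East, and South ports.
Its center is shown in Fig.~\ref{fig:standoff}.
The White stars form four groups:
\begin{align*}
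E&=\{(-12,0),(-8,0),(-4,0),(0,0),(2,0),(3,-1)\},\\
S_1&=\{(-2,2),(-1,5),(0,8),(0,12)\},\\
S_2&=\{(4,2),(8,0),(12,0)\},\\
S_3&=\{(4,-4),(4,-8),(0,-8),(0,-12)\}.
\end{align*}
The Black stars are
\[
(-2,1),(-1,0),(-1,2),(1,2),(2,-3),(2,-1),(3,0),(3,2),(5,-2),(5,0).
\]
We name three potential links of each color:
\begin{align*}
w_1&=(2,0)(0,1),& w_2&=(0,0)(2,1),& w_3&=(2,0)(3,-2),\\
b_1&=(-1,0)(1,1),& b_2&=(3,0)(1,1),& b_3&=(2,-1)(3,1).
\end{align*}
In the sequence $b_1,w_1,w_2,b_2,b_3,w_3$, each link crosses the next.
White starts with $w_1$ and Black with $b_3$.
White can take $w_2$ only by conceding $b_1$, and Black can take $b_2$ only by conceding $w_3$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.95]
\draw (-4,0)--(-2,-1)--(0,0)--(1,-2)--(2,0)--(0,1)--(-2,2);
\draw (2,1)--(4,2)--(6,1) (3,-2)--(4,-4) (1,-2)--(3,-1)--(4,1);
\draw[dashed] (0,0)--(2,1) (2,0)--(3,-2);
\draw[line width=2pt] (2,-1)--(3,1);
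\draw[line width=2pt,dashed] (-1,0)--(1,1)--(3,0);
\foreach \x in {-4,...,6}{\foreach \y in {-4,...,2}{
  \pgfmathtruncatemacro{\parity}{\x+\y+20}
  \ifodd\parity\relax \draw[fill=white] (\x,\y) circle (.06);
  \else \fill (\x,\y) circle (.06); \fi}}
\foreach \x/\y in {-4/0,0/0,2/0,3/-1,-2/2,4/2,4/-4}
  {\draw[fill=white] (\x,\y) circle (.15);}
\foreach \x/\y in {-2/1,-1/0,-1/2,1/2,2/-3,2/-1,3/0,3/2,5/-2,5/0}
  {\fill (\x,\y) circle (.15);}
\node at (-.55,.52) {$b_1$};
\node at (.4,1.1) {$w_1$};
\node at (.65,.07) {$w_2$};
\node at (2.25,.65) {$b_2$};
\node at (3.15,.6) {$b_3$};
\node at (3.15,-1.6) {$w_3$};
\node at (1.6,-1.95) {$g$};
\node at (4.05,.5) {$g'$};
\node at (-.3,-.55) {\scriptsize$(0,0)$};
\end{tikzpicture}
\caption{The center of the stand-off gadget. Large pegs are stars. White links are thin and Black links are thick. Solid links are laid in the initial position.}
\label{fig:standoff}
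\end{figure}

There is one track from the entrance to each exit.
All three start with $(-12,0)$, $(-10,1)$, $(-8,0)$, $(-6,1)$, $(-4,0)$, $(-2,-1)$, $(0,0)$, and continue as follows.
\begin{itemize}
\item Track 1: $(1,-2)$, $(2,0)$, $(0,1)$, $(-2,2)$, $(-3,4)$, $(-1,5)$, $(-2,7)$, $(0,8)$, $(1,10)$, $(0,12)$.
\item Track 2: $(2,1)$, $(4,2)$, $(6,1)$, $(8,0)$, $(10,1)$, $(12,0)$.
\item Track 3: $(1,-2)$, $(2,0)$, $(3,-2)$, $(4,-4)$, $(5,-6)$, $(4,-8)$, $(2,-7)$, $(0,-8)$, $(1,-10)$, $(0,-12)$.
\end{itemize}
Track $i$ contains $w_i$.
A track is \emph{open} if no Black link on the board crosses it.

Let $W^*$ consist of all links of the three tracks except $w_2$ and $w_3$, together with $g=(1,-2)(3,-1)$ and $g'=(3,-1)(4,1)$.
Note that $W^*$ contains the whole of track~1.
Initially, the links in the gadget are $W^*\cup\{b_3\}$.
No two of them cross, since any two share an endpoint or have bounding boxes with disjoint interiors.
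The same is true within each track.

\begin{table}[t]
\centering
\caption{The knight's moves crossing $w_2$, $w_3$, $b_1$, and $b_2$. The last three columns are the images of the first under $(x,y)\mapsto(2+y,-x)$, $(x-1,y)$, and $(3-x,y)$. Potential links are marked by their name or by their color, W or B. Unmarked moves join pegs of different colors.}
\label{tab:cross}
$\begin{array}{ll|ll|ll|ll}
\multicolumn{2}{c|}{w_2}&\multicolumn{2}{c|}{w_3}&\multicolumn{2}{c|}{b_1}&\multicolumn{2}{c}{b_2}\\\hline
(1,0)(2,2)&&(2,-1)(4,-2)&\mathrm B&(0,0)(1,2)&&(2,0)(1,2)&\\
(0,-1)(1,1)&&(1,0)(3,-1)&\mathrm W&(-1,-1)(0,1)&&(3,-1)(2,1)&\mathrm W\\
(0,1)(2,0)&w_1&(3,0)(2,-2)&\mathrm B&(-1,1)(1,0)&&(3,1)(1,0)&\\
(-1,1)(1,0)&&(3,1)(2,-1)&b_3&(-2,1)(0,0)&&(4,1)(2,0)&\mathrm W\\
(1,1)(3,0)&b_2&(3,-1)(2,-3)&&(0,1)(2,0)&w_1&(2,1)(0,0)&w_2\\
(0,1)(1,-1)&&(3,0)(1,-1)&\mathrm B&(-1,1)(0,-1)&&(3,1)(2,-1)&b_3\\
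(0,2)(1,0)&&(4,0)(2,-1)&\mathrm B&(-1,2)(0,0)&&(3,2)(2,0)&\\
(1,1)(2,-1)&\mathrm B&(3,-1)(1,-2)&g&(0,1)(1,-1)&&(2,1)(1,-1)&\\
(1,2)(2,0)&&(4,-1)(2,-2)&&(0,2)(1,0)&&(2,2)(1,0)&
\end{array}$
\end{table}

\begin{lemma}\label{lem:white}
If $W^*$ is laid, then track~2 or track~3 is open.
\end{lemma}
\begin{proof}
Black cannot cross a link of $W^*$, so only $w_2$ and $w_3$ are at risk.
By Table~\ref{tab:cross}, the potential Black links crossing $w_2$ are $b_2$ and $(1,1)(2,-1)$, and the latter crosses $w_1\in W^*$.
Besides $b_3$, four potential Black links cross $w_3$, and each of them crosses $W^*$:
\begin{itemize}
\item $(2,-1)(4,-2)$ and $(3,0)(2,-2)$ cross $g$, at $x=5/2$ and $x=7/3$;
\item $(3,0)(1,-1)$ crosses $(1,-2)(2,0)$ at $x=5/3$;
\item $(4,0)(2,-1)$ crosses $g'$ at $x=10/3$.
\end{itemize}
To close both tracks, Black would thus need both $b_2$ and $b_3$, which cross.
\qed
\end{proof}

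\begin{lemma}\label{lem:black}
If $b_3$ is laid, then at least one of $b_1$ and $b_2$ is crossed by no White link on the board.
\end{lemma}
\begin{proof}
By Table~\ref{tab:cross}, the only potential White link crossing $b_1$ is $w_1$.
Those crossing $b_2$ are $w_2$, $(3,-1)(2,1)$, and $(4,1)(2,0)$.
The last two cross $b_3$, at $x=5/2$ and $x=8/3$.
To obstruct both $b_1$ and $b_2$, White would thus need both $w_1$ and $w_2$, which cross.
\qed
\end{proof}

\begin{lemma}\label{lem:exit}
Suppose that two White links join stars of different groups through a shared neighbor.
Then the groups are $E$ and some $S_i$, and one of the two links crosses $b_i$.
\end{lemma}
\begin{proof}
Ten pairs of stars from different groups are at distance at most $4$.
Five of them differ by $(\pm2,\pm2)$ or $(\pm4,\pm4)$: the star $(-2,2)$ with $(-4,0)$ or $(0,0)$, the star $(4,2)$ with $(2,0)$, and the star $(4,-4)$ with $(0,0)$ or $(8,0)$.
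For the other five, Lemma~\ref{lem:common} gives the following.
\[
\begin{array}{c|c|l|c}
\text{star of }E&\text{other star}&\ \text{shared neighbors}&\text{link from }E\\\hline
(2,0)&(-2,2)\in S_1&\ (0,1)&w_1\\
(0,0)&(4,2)\in S_2&\ (2,1)&w_2\\
(3,-1)&(4,2)\in S_2&\ (2,1)\text{ and the Black peg }(5,0)&(3,-1)(2,1)\\
(2,0)&(4,-4)\in S_3&\ (3,-2)&w_3\\
(3,-1)&(4,-4)\in S_3&\ \text{the Black pegs }(2,-3),(5,-2)&\text{none}
\end{array}
\]
Each $w_i$ crosses $b_i$, and $(3,-1)(2,1)$ crosses $b_2$.
\qed
\end{proof}

\subsection{Assembling the gadgets.}
A \emph{specification} $\Psi$ is a conjunction of clauses, each of which is a disjunction of atoms $[z=i]$.
Its variables are of three kinds: \emph{stand-off variables} take values in $\{1,2,3\}$, while \emph{gate variables} and \emph{free variables} take values in $\{0,1\}$.
We show that any specification can be made into White's winning condition.

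\begin{lemma}\label{lem:assembly}
Given $\Psi$, one can place pegs on a square board of odd side in polynomial time, with one stand-off gadget per stand-off variable, one gate per gate variable, and no empty hole outside the gates, so that the following hold however gates are filled and links are laid.
\begin{enumerate}
\item[(a)] Black has no winning chain.
\item[(b)] If White has a winning chain, then $\Psi$ has a solution such that every gate of value $1$ holds a White peg, and $b_i$ is absent from every stand-off gadget of value $i$.
\item[(c)] If $\Psi$ has a solution such that every gate of value $1$ holds a White peg, and track $i$ is open in every stand-off gadget of value $i$, then White can rearrange her links into a winning chain.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_m$ be the variables and $C_1,\dots,C_r$ the clauses.
We may assume $m\ge2$.

\emph{A grid of constraints.}
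Form a grid of square cells $(i,j)$, with $0\le i\le r$ from top to bottom and $1\le j\le m$ from left to right.
A value of cell $(0,j)$ is a value $a_{0j}$ of $z_j$.
For $i\ge1$, a value of cell $(i,j)$ is a pair $(a_{ij},s_{ij})$, where $a_{ij}$ is a value of $z_j$ and $s_{ij}$ is a bit.
Setting $s_{i0}=0$, we require for $i\ge1$ that $a_{ij}=a_{i-1,j}$, that $s_{im}=1$, and that $s_{ij}=1$ only if $s_{i,j-1}=1$ or $[z_j=a_{ij}]$ is an atom of $C_i$.
An assignment of row $0$ extends to the grid exactly when it satisfies $\Psi$.
Every cell has at most six values.
As $m\ge2$, all the requirements can be expressed by forbidding pairs of values in cells that share a side.

\emph{A drawing.}
Order the cells row by row, going alternately right and left.
In each cell draw a \emph{splitter}, a \emph{merger}, and, for each value, a simple curve from the splitter to the merger, called a \emph{strand}.
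Splitters and mergers are small trees whose branch points have degree three.
As an exception, if $z_j$ is a stand-off variable, the splitter of cell $(0,j)$ is a single point, around which the incoming curve and the strands $1,2,3$ appear clockwise.
If $z_j$ is a gate variable, mark a point on strand $1$ of cell $(0,j)$.
A piece of \emph{thread} joins each merger to the next splitter through the common side of their cells.
Two more pieces enter the first cell from above and leave the last cell from below.

For each forbidden pair, reserve a small disc on the common side of the two cells, away from the thread.
Pull a thin finger from each of the two strands into this disc, and let the two fingers overlap, so that they cross twice.
This can be done without making a strand cross itself, the thread, a splitter, or a merger.
Indeed, the thread, the splitter, the merger, and any one strand cut their cell into two regions, both bordered by that strand.
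So disjoint fingers of this strand can reach any discs on the boundary of the cell.
They may cross other strands of the same cell, which we allow.
In the end, every crossing involves two distinct strands, and strands of different cells cross exactly when they form a forbidden pair.

Place the discs and the thread at standard positions on each side.
The picture in a cell then depends only on the kind of cell, on the sides used by the thread, and on the forbidden pairs along its four sides.
There are finitely many such pictures, independently of $\Psi$, and no point has degree more than four.
We may therefore fix, once and for all, versions of them that follow the lines of a sufficiently fine grid and match along the sides.
In these versions, branch points, crossings, and marks are distinct grid points, and marks lie on straight portions.

\emph{The board.}
Replace each grid point by a tile.
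Crossings become conflict gadgets, marks become gates, the exceptional splitters become stand-off gadgets, and the other points of the curves become wires.
All other tiles are \emph{blank}, that is, pure background.
Surround this by blank tiles to get a square of $N\times N$ tiles, hence a board of side $24N+1$.
Extend the two ends of the thread vertically to the top and bottom rows.
Finally, remove the corners and fill the border rows and columns with pegs of their owner.
The White stars created in the top and bottom rows are adjacent, outside their own row, only to stars in the first and last tiles of the thread.

A Black star outside the side columns is at distance more than $4$ from them.
Since every second peg of a chain is a star, this proves (a).

For (b), recall that adjacent stars of gadgets lie in a common tile.
A winning chain thus follows the drawing from one end of the thread to the other, and it goes straight at every crossing by Lemma~\ref{lem:conflict}.
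The cells are connected in series, so in each cell the chain runs through some strand from end to end.
Select one such strand per cell.
By Lemma~\ref{lem:conflict}, no two selected strands cross, so their values give a solution of $\Psi$.
A gate on a selected strand must hold a White peg.
If strand $i$ of a stand-off gadget is selected, then the chain passes between $E$ and $S_i$, so $b_i$ is absent by Lemma~\ref{lem:exit}.

For (c), extend the solution to the grid and select the corresponding strands.
No two of them cross, so they combine with the thread into a simple curve from top to bottom.
White removes all her links and lays the appropriate track in each tile along this curve.
Tracks in different tiles do not cross.
Among these tiles, only the stand-off gadgets can contain Black links, and there the tracks are open.
\qed
\end{proof}

We now describe the position $\pi(\Phi)$ associated with formula~\eqref{eq:qbf}.
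There is a stand-off variable $z_v$ for each $v\in X_t\cup Y_t$ with $t<k$.
The variables of $X_k$ are free.
There are $2k-1$ gate variables $p_1,q_1,\dots,p_{k-1},q_{k-1},p_k$, whose names we also use for the empty holes.
Let $\varphi'$ be obtained from $\varphi$ by the substitutions
\[
x\mapsto[z_x=2],\quad \neg x\mapsto[z_x=1],\qquad
y\mapsto[z_y=2],\quad \neg y\mapsto[z_y=3]
\]
for all $x\in X_t$ and $y\in Y_t$ with $t<k$.
White is given the following $2k-1$ ways to win, where $1\le t<k$:
\begin{align*}
M:&\quad p_1=\dots=p_k=1,\text{ and }\varphi'\text{ holds};\\
D_t:&\quad p_1=\dots=p_t=q_t=1,\text{ and }z_y=1\text{ for all }y\in Y_t;\\
P_t:&\quad q_t=1,\text{ and }z_x=3\text{ for some }x\in X_t.
\end{align*}
The intended sequence of pegs is $p_1,q_1,p_2,q_2,\dots,p_k$.
To force the reply $q_t$, White must threaten $D_t$.
She therefore keeps $w_1$ in the gadgets of $Y_t$, which leaves their values to Black.
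Conversely, $P_t$ obliges Black to keep $b_3$ in the gadgets of $X_t$ until he has played $q_t$, which leaves their values to White.

Each of these conditions $C$ is a conjunction of clauses.
To express their disjunction as a specification, introduce a free variable $e_C$ for each $C$, add the atom $[e_C=0]$ to every clause of $C$, and add the clause $\bigvee_C[e_C=1]$.
The position $\pi(\Phi)$ is the board given by Lemma~\ref{lem:assembly} for this specification.
Its links are $W^*\cup\{b_3\}$ in every stand-off gadget, and White is to move.

We can also make $\pi(\Phi)$ reachable by legal play.
The total number of pegs is even, so the numbers of White and Black pegs differ by an even number, which is at most linear in the number of non-blank tiles.
A single star at $(0,0)$ or $(1,0)$ in a blank tile changes this difference by $2$ in either direction, and does not affect Lemma~\ref{lem:assembly}.
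A polynomial value of $N$ provides enough blank tiles to equalize the two numbers.
The players can then place their pegs alternately, starting with White, and lay their links on their last turn.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, White can force a win in $\pi(\Phi)$ within $k$ of her turns.
\end{lemma}
\begin{proof}
White follows a winning strategy of the existential player in $\Phi$.
She keeps $W^*$ in a stand-off gadget until she \emph{fixes} it, by replacing her links there with one complete track that she then keeps.
Track~2 stands for true.
False is track~1 for an existential variable and track~3 for a universal one.
Every stand-off gadget thus always contains a complete track laid by White, which is open.
This supplies the values of the stand-off variables that a condition does not mention, whenever we apply Lemma~\ref{lem:assembly}(c).
Black cannot win, by Lemma~\ref{lem:assembly}(a).

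We maintain that, at the start of her $t$th turn, White owns $p_1,\dots,p_{t-1}$ and has fixed exactly the gadgets of $X_1,\dots,X_{t-1}$ and $Y_1,\dots,Y_{t-2}$, and that Black's turns before his latest one were played at $q_1,\dots,q_{t-2}$.
She proceeds as follows, skipping the first two steps when $t=1$.
\begin{enumerate}
\item If Black has not just played $q_{t-1}$, she plays there and wins by $D_{t-1}$, since track~1 is laid in all gadgets of $Y_{t-1}$.
\item Otherwise, by Lemma~\ref{lem:white}, each gadget of $Y_{t-1}$ has track~2 or track~3 open.
She fixes such a track in each, and treats the resulting values as the universal player's choice.
\item If $t=k$, she plays $p_k$.
Her strategy gives values for $X_k$ that satisfy $\varphi$, so she wins by $M$.
\item If $t<k$ and track~3 is open in some gadget of $X_t$, she plays $q_t$ and wins by $P_t$.
\item Otherwise, tracks~1 and~2 are both open in every gadget of $X_t$, by Lemma~\ref{lem:white}.
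She fixes them as her strategy prescribes and plays $p_t$.
\end{enumerate}
The last step restores the invariant, so White wins by her $k$th turn.
\qed
\end{proof}

\begin{lemma}\label{lem:false}
If $\Phi$ is false, Black can prevent White from winning in $\pi(\Phi)$.
\end{lemma}
\begin{proof}
Black follows a winning strategy of the universal player.
He keeps $b_3$ in a stand-off gadget until he \emph{fixes} it, by choosing a single link there that he then keeps.
He records false by $b_2$.
He records true by $b_1$ for an existential variable and by $b_3$ for a universal one.
In a solution given by Lemma~\ref{lem:assembly}(b), an atom $[z_v=i]$ of $\varphi'$ for a fixed gadget can then hold only if the corresponding literal is true under the recorded value.

We maintain the following before White's $t$th turn.
The filled gates are $p_1,\dots,p_{t-1}$ for White and $q_1,\dots,q_{t-1}$ for Black.
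Exactly the gadgets of $X_j$ and $Y_j$ with $j<t$ are fixed, and the rest of $\Phi$ is false under the recorded values.

By Lemma~\ref{lem:assembly}(b), the conditions $D_j$ and $P_j$ with $j<t$ are excluded for good, since Black owns $q_j$.
The conditions $P_j$ with $j\ge t$ are excluded as long as Black keeps $b_3$ in the gadgets of $X_j$.
Only $M$ and the $D_j$ with $j\ge t$ remain.

White does not win on her $t$th turn.
Indeed, she then has at most $t$ gates, whereas $D_j$ needs $j+1$ and $M$ needs $k$.
If $t=k$, a win by $M$ would extend the recorded values to an assignment satisfying $\varphi$, contrary to the invariant.
In that case the board is full and the game is drawn.
If $t<k$, Black answers according to the first case that applies.
\begin{enumerate}
\item White did not play $p_t$.
Black plays $p_t$, which excludes $M$ and all $D_j$ with $j\ge t$.
He never changes his links again, and White cannot win.
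\item In some gadget of $Y_t$, no White link crosses $b_1$.
Black replaces $b_3$ by $b_1$ there, which excludes $D_t$.
He plays $p_{t+1}$, which excludes $M$ and all $D_j$ with $j>t$.
The gadgets of the sets $X_j$ are untouched.
Again he keeps his links, and White cannot win.
\item Otherwise, Black plays $q_t$.
By Lemma~\ref{lem:black}, in each gadget of $X_t$ he can replace $b_3$ by $b_1$ or by $b_2$.
He does so, and treats the recorded values as the existential player's choice.
In each gadget of $Y_t$, a White link crosses $b_1$, so none crosses $b_2$ by Lemma~\ref{lem:black}.
There he may either keep $b_3$ or replace it by $b_2$, and he records the values that his strategy prescribes.
\end{enumerate}
The last case restores the invariant.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $h\ge1$, $\Mate(h)$ is $\Sigma^p_h$-complete if $h$ is odd and $\Pi^p_h$-complete if $h$ is even.
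This holds even for positions that are reachable by legal play and have exactly $h$ empty holes.
In particular, mate-in-$k$ in \Tw{} is $\Sigma^p_{2k-1}$-complete.
\end{theorem}
\begin{proof}
Membership was noted at the start of the section.
For $h=2k-1$, the position $\pi(\Phi)$ is computable in polynomial time, is reachable, and has $h$ empty holes.
By Lemmas~\ref{lem:true} and~\ref{lem:false}, White can force a win within $h$ turns if and only if $\Phi$ is true.

For $h=2k-2$, take $\Phi$ with $X_1=\emptyset$.
Consider the position obtained from $\pi(\Phi)$ when White plays $p_1$ and changes no link.
It has $h$ empty holes and Black is to move.
If $\Phi$ is true, this is the first turn of the strategy in Lemma~\ref{lem:true}, so White wins within $h$ more turns.
If $\Phi$ is false, she cannot force a win, by Lemma~\ref{lem:false}.
\qed
\end{proof}

Some descriptions of \Tw{} make linking automatic, so that a player must end their turn with a maximal set of links.
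The completeness results are unaffected, since extra links only restrict the opponent and their owner can remove them on the next turn.
The reduction also remains polynomial when $k$ is part of the input.
It thus provides the direct reduction from quantified Boolean formulas whose possibility was raised in~\cite{BJS14}.

\section{Variants of TwixT}
The hardness in Theorem~\ref{thm:main} comes from two features together: links obstruct their owner, and new pegs keep arriving.
We show that both are needed.
Consider first \PP{}, where links of the same color may cross.

\begin{proposition}\label{prop:pp}
In \PP{}, $\Mate(h)$ can be solved in time $n^{O(h)}$, and positions with $h$ empty holes can be solved in time $h!\cdot n^{O(1)}$.
\end{proposition}
\begin{proof}
Laying a link never restricts its owner and can only restrict the opponent.
So it is optimal to lay, at every turn, all potential links that cross no opposing link.
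A turn is then determined by its peg.
The game tree has at most $n^{2h}$ leaves in the first case and at most $h!$ in the second.
\qed
\end{proof}

Now return to the usual crossing rule, but make the peg optional: a player may only rearrange links, or do nothing.
Play can then go on forever, even on a full board, and infinite play is a draw.
These extra turns do not lead to long fights.

\begin{proposition}\label{prop:optional}
Suppose that placing a peg is optional.
If White is to move in a position with $h$ empty holes and can force a win, then she can do so within $h+1$ of her turns.
Hence deciding whether she can force a win is in $\Sigma^p_{2h+1}$ for fixed $h$, and in \pspace{} in general.
\end{proposition}
\begin{proof}
For a position $Q$ won by White with White to move, let $d(Q)$ be the least number of her turns within which she can force a win.
It is finite because there are finitely many positions.
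As she may replace all her links, $d(Q)$ depends only on the pegs and on Black's links.

Suppose $d(Q)\ge2$, and consider an optimal turn.
If it places no peg, Black can answer by doing nothing.
The resulting position $Q'$ has the same pegs and Black links as $Q$, so $d(Q')=d(Q)$, contradicting optimality.
Thus every optimal turn, except possibly the winning one, fills a hole.
It follows that $d(Q)\le h+1$.
\qed
\end{proof}

\section{Conclusion}
Endgames of \Tw{} with $h$ empty holes are complete for the $h$th level of the polynomial hierarchy, while those of \PP{} are fixed-parameter tractable in $h$.
Unless the hierarchy collapses, mate-in-$(k+1)$ in \Tw{} cannot be solved in polynomial time even with an oracle for mate-in-$k$.

Our positions are almost full, and the proof depends on this: with empty holes near a conflict gadget, White could use a spare peg to pass from one strand to another.
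We do not know whether the theorem survives on sparse boards, for example when every small square of the board is mostly empty.

Two neighboring questions also remain.
Mate-in-$k$ in \PP{} is polynomial for each $k$, but we do not know whether it is fixed-parameter tractable as in \Hex{}.
In \textsc{phutball}, mate-in-1 is \np-complete, and it would be interesting to know whether longer mates climb the hierarchy there too.

\end{document}
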